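# Every Feasible Bounded Degree Spanning Tree Instance Is within One of an Integral Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance of the *Minimum Bounded Degree Spanning Tree* problem consists of a graph with edge costs and an integer degree bound $B_v$ at each vertex. Call the instance *integral* if its natural linear programming relaxation has a spanning tree as an optimal solution. Singh and Lau showed how to match the value of this relaxation with a tree that exceeds the bounds by at most one. We ask whether the same extra unit can remove the integrality gap altogether, and we show that it can. Whenever the relaxation is feasible, raising some of the bounds by one makes the instance integral. Any one prescribed bound can be left unchanged, but in general not two. The result extends to lower and upper bounds together. Unlike the upper bound theorem of Singh and Lau, it fails for general matroids, where the correct constant is two. The proof combines Brouwer's fixed point theorem with an inequality on the faces of the spanning tree polytope. It does not give a polynomial time algorithm.

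Key Words and Phrases: Spanning trees, Bounded degree, Integrality, Lagrangian relaxation, Fixed points.

## 1. INTRODUCTION

Let $G=(V,E)$ be a connected loopless graph on at least two vertices, with costs $c:E\to\mathbb R$ and integer degree bounds $A_v\le B_v$. The *Minimum Bounded Degree Spanning Tree* (MBDST) problem asks for a cheapest spanning tree $T$ whose degrees satisfy $A_v\le d_T(v)\le B_v$. Let $P$ be the convex hull of the spanning trees of $G$, and let $\delta(v)$ be the set of edges at $v$. The natural relaxation is

$$\mathrm{LP}(A,B):\qquad \min\{\,c(x)\;:\;x\in P,\ \ A_v\le x(\delta(v))\le B_v\ \ \forall v\in V\,\}.$$

We write $\mathrm{LP}(B)$ when $A=0$, and we say that the program is *integral* if one of its optimal solutions is a spanning tree.

Singh and Lau [2015] proved that if $\mathrm{LP}(B)$ is feasible, then one can find in polynomial time a tree of degrees at most $B_v+1$ whose cost is at most the value of $\mathrm{LP}(B)$. This compares the tree with solutions that have less room than it has. Once a designer has paid for an extra port at each vertex where the tree needs one, a cheaper tree may fit the same ports. Raising every bound does not help, since $\mathrm{LP}(B+1)$ is just another instance with a gap of its own. This suggests the following question, which we have not found in the literature.

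**QUESTION 1.1.** *If $\mathrm{LP}(B)$ is feasible, can one raise some of the bounds by one so that the linear program becomes integral?*

Known results give a positive answer if bounds may be raised by two (Section 3). Our main theorem obtains the best possible constant.

**THEOREM 1.2.** *Suppose that $\mathrm{LP}(B)$ is feasible, and let $r$ be any vertex. Then there is $B'\in B+\{0,1\}^V$ with $B'_r=B_r$ such that $\mathrm{LP}(B')$ is integral.*

The optimal tree of $\mathrm{LP}(B')$ has degrees at most $B_v+1$, and it costs no more than the value of $\mathrm{LP}(B)$. So it has the guarantee of Singh and Lau, and in addition it is exactly optimal for its own bounds. The proof supplies a short certificate of this. There are prices $\lambda_v\ge0$ such that the tree is a minimum spanning tree for the costs $c_{uv}+\lambda_u+\lambda_v$, and every vertex of positive price has degree $B_v$ or $B_v+1$.

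Theorem 1.2 is the case $A=0$ of the following result.

**THEOREM 1.3.** *Suppose that $\mathrm{LP}(A,B)$ is feasible, and let $r$ be any vertex. Then there is a spanning tree $T$ with $A_v-1\le d_T(v)\le B_v+1$ for all $v$ and $A_r\le d_T(r)\le B_r$ that is an optimal solution of $\mathrm{LP}(A',B')$, where*

$$A'_v=\min\{A_v,d_T(v)\},\qquad B'_v=\max\{B_v,d_T(v)\}.\tag{1}$$

Neither theorem remains true with two exempt vertices. Nor can they be proved by rounding an optimal solution of the given program, because the tree may have to use an edge that every optimal solution sets to zero.

The upper bound theorem of Singh and Lau holds for the bases of any matroid on the edges of $G$ [Király et al. 2012]. Theorem 1.2 does not.

**THEOREM 1.4.** *Let $P$ instead be the base polytope of a matroid on $E$. If $\mathrm{LP}(A,B)$ is feasible, then it can be made integral by widening each bound by at most two. Widening by one does not suffice, even for a partition matroid with upper bounds only.*

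Theorems 1.2–1.4 are existence statements. We do not know how to find the bounds of Theorem 1.2 in polynomial time.

### 1.1. Techniques

A vector of vertex prices selects a face of $P$, spanned by the trees that are cheapest under those prices. Iterative relaxation keeps an optimal dual solution fixed and searches the face that it selects. The degree of a priced vertex can then move by one in either direction, so it has three possible values. We need to confine it to two, and for this the prices have to move.

With the other prices fixed, the degree of a vertex $v$ falls as its own price rises. There is an interval of prices at which the degree is acceptable. We let each vertex choose a price inside its interval, and Brouwer's theorem makes these choices consistent. The difficulty is that a fixed point may select a face of positive dimension, in which different vertices are satisfied by different trees.

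We exclude this by counting dimensions. If the costs and the positions within the intervals are generic, then each dimension of the face must be accounted for by a vertex whose interval has collapsed to a point. At such a vertex the degree varies by at least three over the face. A token argument shows that a face of $P$ of positive dimension always has fewer such vertices than dimensions. The face must therefore be a single tree.

The token argument adapts the one in Section 5 of Singh and Lau [2015]. Their count concerns the fractional edges of an extreme point with integer degrees at its tight vertices. Our fixed point comes with no such fractional solution, so we count how far each degree can vary. This change also removes the need for their special sets.

### 1.2. Related Work

Fürer and Raghavachari [1994] obtained degree violation one in unweighted graphs. With costs, Goemans [2006] obtained violation two, and Singh and Lau [2015] obtained violation one by extending the iterative method of Jain [2001]. The earlier Lagrangian algorithms of Könemann and Ravi [2002] and Chaudhuri et al. [2009] search for trees that are cheapest under vertex prices and keep the priced vertices at high degree, with a larger violation. Theorem 1.2 shows that a certificate of this form exists with violation one.

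Later work treats matroid bases [Király et al. 2012; Bérczi et al. 2026], matroidal constraints at the vertices [Zenklusen 2012], concentration [Bansal 2019], and faster algorithms in the unweighted case [Bhattacharya et al. 2026]. These results compare the output with solutions that satisfy the original constraints. When the constrained vertices form a stable set, matroid intersection solves the problem exactly [Brause et al. 2022].

Modifying an instance to make its relaxation integral has been studied for matchings under the name of stabilization [Bock et al. 2015]. In economics, Nguyen and Vohra [2018; 2024] perturb capacities to restore stability or competitive equilibrium. They find a fractional solution and then round it, as in our Section 3.

Two ingredients of our fixed point argument have precedents. Placing a price between two critical values is familiar from balanced outcomes in bargaining [Rochford 1984; Kleinberg and Tardos 2008]. Budish [2011] uses a generic perturbation to limit the number of ties at a fixed point, and then rounds the ties that remain. In our setting none remain.

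### 1.3. Organization

Section 2 proves the inequality on faces. Section 3 derives the $+2$ bound from known results, and Section 4 proves Theorem 1.3. Section 5 treats matroids, convex degree costs and two-valued degrees. Section 6 gives the examples that limit these results.

## 2. FACES OF THE SPANNING TREE POLYHEDRON

### 2.1. Prices

We identify edge sets with their characteristic vectors. For $\lambda\in\mathbb R^V$, let $c^\lambda_{uv}=c_{uv}+\lambda_u+\lambda_v$, and let $F(c,\lambda)$ be the face of $P$ on which $c^\lambda$ is minimized. If a tree $T$ lies in this face, then

$$\sum_{v\in V}\lambda_v\bigl(d_T(v)-x(\delta(v))\bigr)\ \le\ c(x)-c(T)\qquad\forall x\in P.\tag{2}$$

**LEMMA 2.1.** *Let $T\in F(c,\lambda)$. Suppose that $d_T(v)\ge B_v$ whenever $\lambda_v>0$, and $d_T(v)\le A_v$ whenever $\lambda_v<0$. Then $T$ is optimal for $\mathrm{LP}(A',B')$, where $A',B'$ are given by (1).*

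PROOF. The tree is feasible by (1). Let $x$ be any feasible solution. If $\lambda_v>0$ then $x(\delta(v))\le B'_v=d_T(v)$, and if $\lambda_v<0$ then $x(\delta(v))\ge A'_v=d_T(v)$. Every term on the left of (2) is therefore nonnegative, and so $c(T)\le c(x)$. □

### 2.2. Characterization of the Faces

Let $E(S)$ be the set of edges with both ends in $S$. Edmonds [1971] showed that $P$ is described by $x\ge0$, $x(E)=|V|-1$, and $x(E(S))\le|S|-1$ for all nonempty $S\subseteq V$.

Fix a face $F$, and a point $x$ in its relative interior with support $E^*$. Call $S$ *tight* if $x(E(S))=|S|-1$. Let $\mathcal L$ be a maximal laminar family of tight sets. It contains $V$ and all singletons. By the standard uncrossing argument, the equations of the sets in $\mathcal L$, together with $x_e=0$ for $e\notin E^*$, define the affine hull of $F$. (See Lemmas 2.2 and 2.3 of Singh and Lau [2015], whose proofs apply to any point of $P$.)

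Let $S\in\mathcal L$ have at least two vertices. Its $k_S\ge2$ children partition it. Let $D(S)$ be the set of edges of $E^*$ that join two different children. The sets $D(S)$ partition $E^*$, and the equations of $\mathcal L$ are equivalent to $x(D(S))=k_S-1$. Hence

$$\dim F=\sum_{S\in\mathcal L,\ |S|\ge2}\bigl(|D(S)|-1\bigr).\tag{3}$$

Every tree of $F$ induces a spanning tree on $S$, so it contains an edge of $D(S)$ at each child of $S$.

**FACT 2.2.** *Either $D(S)$ is a single edge that lies in every tree of $F$, or each child of $S$ meets at least two edges of $D(S)$.*

PROOF. Suppose that a child $R$ meets only one edge $e\in D(S)$, and let $R'$ be the child containing the other end of $e$. Then $e$ lies in every tree of $F$. So $x_e=1$ and $R\cup R'$ is tight. The maximality of $\mathcal L$ gives $S=R\cup R'$, and thus $D(S)=\{e\}$. □

### 2.3. The Width Inequality

Let $\underline d_v(F)$ and $\overline d_v(F)$ be the least and the greatest degree of $v$ in a tree of $F$. The *width* of $v$ on $F$ is $\rho_v(F)=\overline d_v(F)-\underline d_v(F)$. We write $t^+=\max\{t,0\}$.

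**LEMMA 2.3.** *Every face $F$ of $P$ of positive dimension satisfies*

$$\sum_{v\in V}\bigl(\rho_v(F)-1\bigr)^+\ \le\ 2\dim F-2.$$

PROOF. For $S\in\mathcal L$, let $\dim(S)$ be the part of the sum (3) that comes from subsets of $S$. For $v\in S$, let $\rho_v(S)$ be the difference between the greatest and the least degree of $v$ in $T\cap E(S)$, over the trees $T$ of $F$. Define the number of spare tokens of $S$ by

$$\sigma(S)=2\dim(S)-\sum_{v\in S}\bigl(\rho_v(S)-1\bigr)^+.$$

If $\dim(S)=0$, then all trees of $F$ agree inside $S$, so $\rho_v(S)=0$ for all $v\in S$ and $\sigma(S)=0$. We prove by induction that $\sigma(S)\ge2$ whenever $\dim(S)\ge1$. The case $S=V$ is the lemma.

If $D(S)$ is a single edge, then the widths in $S$ equal those in its children, and $\sigma(S)$ is the sum of $\sigma(R)$ over the children $R$. Some child has $\dim(R)\ge1$, so $\sigma(S)\ge2$.

Otherwise, let $m_v$ be the number of edges of $D(S)$ at $v$. For a child $R$, let $m_R=\sum_{v\in R}m_v$. By Fact 2.2, $m_R\ge2$. Put

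$$\sigma'(R)=2\dim(R)+m_R-\sum_{v\in R}\bigl(\rho_v(S)-1\bigr)^+ .$$

Since $\sum_Rm_R=2|D(S)|$, we have $\sigma(S)=\sum_R\sigma'(R)-2$. There are at least two children, so it is enough to show that $\sigma'(R)\ge2$ for each of them. Note that $\rho_v(S)\le\rho_v(R)+m_v$ for $v\in R$. There are three cases.

1. If $\dim(R)\ge1$, then $\sigma'(R)\ge\sigma(R)\ge2$ by induction.
2. If $\dim(R)=0$ and at least two vertices of $R$ have $m_v>0$, then the sum in $\sigma'(R)$ is at most $\sum_{v\in R}(m_v-1)^+\le m_R-2$.
3. If $\dim(R)=0$ and exactly one vertex $v\in R$ has $m_v>0$, then every tree of $F$ uses at least one of the $m_R$ edges of $D(S)$ at $v$. Hence $\rho_v(S)\le m_R-1$, and the sum is again at most $m_R-2$. □

## 3. A +2 RELAXATION

We first record what follows from earlier work. We use Theorem 5.1 of Singh and Lau [2015] in the form that their proof establishes. *If $\mathrm{LP}(A,B)$ is feasible, then one can find in polynomial time a tree with $A_v-1\le d_T(v)\le B_v+1$ for all $v$ whose cost is at most the value of $\mathrm{LP}(A,B)$.*

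**PROPOSITION 3.1.** *If $\mathrm{LP}(A,B)$ is feasible and the costs are rational, then one can find in polynomial time a tree with $A_v-2\le d_T(v)\le B_v+2$ for all $v$ that is optimal for the bounds (1).*

PROOF. Compute an optimal solution $x$ of $\mathrm{LP}(A-1,B+1)$ and optimal multipliers $\lambda$ for its degree constraints. Then $x\in F(c,\lambda)$. Moreover, $x(\delta(v))=B_v+1$ if $\lambda_v>0$, and $x(\delta(v))=A_v-1$ if $\lambda_v<0$.

Impose these equalities at the vertices of nonzero price, and keep the bounds $A_v-1$ and $B_v+1$ elsewhere. Apply the theorem of Singh and Lau to this instance with costs $c^\lambda$. The resulting tree satisfies $c^\lambda(T)\le c^\lambda(x)$, so it lies in $F(c,\lambda)$. Its degrees are within one of the imposed bounds, so Lemma 2.1 applies. □

*Remark 3.2.* Lemma 2.3 gives a short proof that the tree of Singh and Lau exists. Start from an optimal solution $x$ of $\mathrm{LP}(A,B)$, and let $F$ be the minimal face containing it. If $\dim F\ge1$, then fewer than $\dim F$ vertices have width at least three. We can therefore move $x$ to a smaller face without changing their degrees or increasing the cost. Repeat this until $x$ is a tree. Once a vertex has width at most two, its degree changes by less than two in total, because $x$ lies in the relative interior of the current face.

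## 4. A +1 RELAXATION

The argument of this section uses spanning trees only through Lemma 2.3, so we present it for an arbitrary nonempty family $\mathcal T$ of subsets of $E$. Let $P$ be the convex hull of $\mathcal T$. The programs, the widths, inequality (2) and Lemma 2.1 all carry over unchanged.

Fix positive integers $w_v$. A vertex $v$ is *wide* on a face $F$ if $\rho_v(F)>w_v$. The *degree map* sends $x$ to $(x(\delta(v)))_{v\in V}$.

*Definition 4.1.* The pair $(\mathcal T,w)$ is *underdetermined* if every face $F$ of positive dimension on which the degree map is injective has fewer than $\dim F$ wide vertices.

### 4.1. Price Schedules

The key lemma says that prices can be made to follow any prescribed nondecreasing schedules, up to a lag of $w_v$ steps.

**LEMMA 4.2.** *Let $(\mathcal T,w)$ be underdetermined, let $c\in\mathbb R^E$, and let $p_v:\mathbb Z\to\mathbb R$ be nondecreasing for each $v$. Then there are $\lambda\in\mathbb R^V$ and $T\in\mathcal T\cap F(c,\lambda)$ such that*

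$$p_v\bigl(d_T(v)\bigr)\ \le\ \lambda_v\ \le\ p_v\bigl(d_T(v)+w_v\bigr)\qquad\forall v\in V.\tag{4}$$

We deduce the main theorem from this lemma first, and prove the lemma in Sections 4.2 and 4.3.

**LEMMA 4.3.** *Let $(\mathcal T,w)$ be underdetermined and let $\mathrm{LP}(A,B)$ be feasible. Then some $T\in\mathcal T$ is optimal for the bounds (1) and satisfies $A_v-w_v<d_T(v)<B_v+w_v$ for all $v$.*

PROOF. Let $M>\sum_e|c_e|$, and apply Lemma 4.2 to the schedules

$$p_v(k)=\begin{cases}-M&\text{if }k\le A_v,\\ 0&\text{if }A_v<k<B_v+w_v,\\ M&\text{if }k\ge B_v+w_v.\end{cases}$$

By (4), $\lambda_v>0$ implies $d_T(v)\ge B_v$, and $\lambda_v<0$ implies $d_T(v)\le A_v$. Lemma 2.1 now shows that $T$ is optimal for the bounds (1).

Let $x$ be feasible for $\mathrm{LP}(A,B)$. Every term on the left of (2) is nonnegative, and the right side is less than $M$. If $d_T(v)\ge B_v+w_v$, then (4) gives $\lambda_v=M$. If $d_T(v)\le A_v-w_v$, then (4) gives $\lambda_v=-M$. In either case the term of $v$ would be at least $M$, which is impossible. □

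**Proof of Theorem 1.3.** Let $\mathcal T$ be the family of spanning trees. Put $w_r=1$, and $w_v=2$ for $v\ne r$. Suppose that a face $F$ of positive dimension has $k$ wide vertices. Each of them contributes at least two to the sum in Lemma 2.3, except that $r$ may contribute only one. Thus $2k-1\le2\dim F-2$, and so $k<\dim F$. The pair is underdetermined, and Lemma 4.3 gives the theorem. □

### 4.2. The Fixed Point Map

Let $m=|E|$ and fix a vertex $v$. For $T\in\mathcal T$, let $h(T)=c^\lambda(T)-\lambda_vd_T(v)$, which does not depend on $\lambda_v$. For $0\le k\le m$, define the *critical price*

$$\tau_v^k(c,\lambda)=\max_{T:\ d_T(v)\ge k}\ \ \min_{T':\ d_{T'}(v)<k}\ \frac{h(T')-h(T)}{d_T(v)-d_{T'}(v)} .$$

Here $T$ and $T'$ range over $\mathcal T$, with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. In particular $\tau_v^0=+\infty$.

The fraction exceeds $\lambda_v$ exactly when $c^\lambda(T)<c^\lambda(T')$, and it equals $\lambda_v$ exactly when the two costs agree. Write $\underline d_v$ and $\overline d_v$ for the extreme degrees on $F(c,\lambda)$. Then

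$$\tau_v^k>\lambda_v\iff k\le\underline d_v,\qquad\qquad \tau_v^k\ge\lambda_v\iff k\le\overline d_v.\tag{5}$$

The ends of the interval of acceptable prices for $v$ are

$$L_v=\max_{0\le k\le m}\min\{\tau_v^k,\ p_v(k)\},\qquad H_v=\max_{0\le k\le m}\min\{\tau_v^k,\ p_v(k+w_v)\}.$$

We have $p_v(0)\le L_v\le H_v\le p_v(m+w_v)$. Each $\tau_v^k$ is either identically infinite or a max-min of finitely many linear functions. Hence $L_v$ and $H_v$ are Lipschitz functions of $(c,\lambda)$. From (5) and the monotonicity of $p_v$ we obtain

$$\begin{aligned}
L_v\le\lambda_v&\iff p_v(\underline d_v)\le\lambda_v, &\qquad L_v\ge\lambda_v&\iff p_v(\overline d_v)\ge\lambda_v,\\
H_v\le\lambda_v&\iff p_v(\underline d_v+w_v)\le\lambda_v, &\qquad H_v\ge\lambda_v&\iff p_v(\overline d_v+w_v)\ge\lambda_v.
\end{aligned}\tag{6}$$

Let $K=\prod_v[p_v(0),\,p_v(m+w_v)]$. For $\alpha\in[0,1]^V$, define $\Phi_{c,\alpha}:K\to K$ by

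$$\Phi_{c,\alpha}(\lambda)_v=(1-\alpha_v)\,L_v(c,\lambda)+\alpha_v\,H_v(c,\lambda).$$

This map is continuous, so it has a fixed point by Brouwer's theorem. At a fixed point, $L_v\le\lambda_v\le H_v$ for all $v$. If $F(c,\lambda)$ is a single member $T$ of $\mathcal T$, then $\underline d_v=\overline d_v=d_T(v)$, and (6) gives (4).

It remains to deal with larger faces. Let $\Pi_v=\{p_v(0),\dots,p_v(m+w_v)\}$.

**CLAIM 4.4.** *If $L_v=\lambda_v=H_v$ and $\lambda_v\notin\Pi_v$, then $v$ is wide on $F(c,\lambda)$.*

PROOF. By (6), $p_v(\underline d_v+w_v)\le\lambda_v\le p_v(\overline d_v)$. Both inequalities are strict because $\lambda_v\notin\Pi_v$. Since $p_v$ is nondecreasing, $\overline d_v>\underline d_v+w_v$. □

### 4.3. Excluding Ties

**LEMMA 4.5.** *Let $(\mathcal T,w)$ be underdetermined. For almost every $(c,\alpha)\in\mathbb R^E\times[0,1]^V$, every fixed point $\lambda$ of $\Phi_{c,\alpha}$ has $\dim F(c,\lambda)=0$.*

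PROOF. Consider first a face $F$ on which the degree map is not injective. Fix a nonzero vector $y$ parallel to $F$ with $y(\delta(v))=0$ for all $v$. If $F=F(c,\lambda)$, then $c(y)=c^\lambda(y)=0$. After discarding finitely many hyperplanes of costs, we may therefore assume that the degree map is injective on $F(c,\lambda)$ for every $\lambda$.

Suppose now that $\lambda$ is a fixed point and that $F=F(c,\lambda)$ has positive dimension. Partition the vertices into three sets:

$$Z=\{v:\lambda_v\in\Pi_v\},\qquad W=\{v\notin Z:L_v=H_v\},\qquad N=\{v\notin Z:L_v<H_v\}.$$

By Claim 4.4, the vertices of $W$ are wide on $F$. Hence $|W|<\dim F$.

Call $(F,Z,W,N,\zeta)$ the *type* of the fixed point, where $\zeta=(\lambda_v)_{v\in Z}$. There are finitely many types. It suffices to show that each type with $|W|<\dim F$ occurs only for a null set of pairs $(c,\alpha)$.

Fix such a type, and let

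$$X=\{(c,\lambda)\in\mathbb R^E\times\mathbb R^V:\ c^\lambda\text{ is constant on }F,\ \ \lambda_v=\zeta_v\ \ \forall v\in Z\}.$$

For each $\lambda$, the first condition imposes $\dim F$ independent linear equations on $c$. So $X$ is an affine space with

$$\dim X=m-\dim F+|W|+|N|\ <\ m+|N|.$$

Consider the relatively open subset of $X$ on which $L_v<H_v$ for all $v\in N$. On this subset, define

$$\psi(c,\lambda)=\left(c,\ \Bigl(\frac{\lambda_v-L_v}{H_v-L_v}\Bigr)_{v\in N}\right)\in\mathbb R^E\times\mathbb R^N.$$

The map $\psi$ is locally Lipschitz, and its domain has smaller dimension than its target. Its image therefore has measure zero.

If $\Phi_{c,\alpha}$ has a fixed point $\lambda$ of the given type, then $(c,\lambda)$ lies in the domain of $\psi$, and the fixed point equations give $\psi(c,\lambda)=(c,(\alpha_v)_{v\in N})$. The pairs $(c,\alpha)$ for which this happens form a null set. □

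**Proof of Lemma 4.2.** Choose pairs $(c_i,\alpha_i)$ outside the null set of Lemma 4.5 with $c_i\to c$. Let $\lambda_i\in K$ be a fixed point of $\Phi_{c_i,\alpha_i}$. The face $F(c_i,\lambda_i)$ is a single member $T_i$ of $\mathcal T$, and $(\lambda_i,T_i)$ satisfies (4). Pass to a subsequence along which $T_i$ is constant and $\lambda_i$ converges. Both (4) and the optimality of $T_i$ are preserved in the limit. □

## 5. EXTENSIONS

### 5.1. Matroid Bases

We prove the positive part of Theorem 1.4. By Lemma 4.3, it is enough to establish the following.

**LEMMA 5.1.** *If $\mathcal T$ is the family of bases of a matroid on $E$ and $w_v=3$ for all $v$, then $(\mathcal T,w)$ is underdetermined.*

PROOF. Let $F$ be a face of positive dimension, and suppose that exactly $f$ coordinates are not constant on $F$. Every one-dimensional face of a base polytope is parallel to a difference of two unit vectors [Gelfand et al. 1987]. Such directions span the directions of $F$, and each of them involves two coordinates. Hence $f\le2\dim F$.

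A wide vertex meets at least four of these $f$ edges of $G$. So the number $k$ of wide vertices satisfies $4k\le2f\le4\dim F$.

If $k=\dim F$, then both ends of each of the $f$ edges are wide. The degrees of all other vertices are then constant on $F$, and so is the sum of all degrees. The degree map has rank at most $k-1$ on $F$, so it is not injective. □

### 5.2. Convex Degree Costs

We return to spanning trees, and apply Lemma 4.2 with $w_v=2$ for all $v$.

**THEOREM 5.2.** *For each $v$, let $\varphi_v:\mathbb R\to\mathbb R$ be convex, and linear between consecutive integers. Then there is $\theta\in\{0,1\}^V$ such that the minimum over $P$ of*

$$c(x)+\sum_{v\in V}\varphi_v\bigl(x(\delta(v))-\theta_v\bigr)$$

*is attained at a spanning tree.*

PROOF. Take $p_v(k)=\varphi_v(k-1)-\varphi_v(k-2)$. By (4), $\lambda_v$ is a subgradient of $\varphi_v$ at $d_T(v)-\theta_v$ for some $\theta_v\in\{0,1\}$. Thus, for every $x\in P$,

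$$\varphi_v\bigl(x(\delta(v))-\theta_v\bigr)\ \ge\ \varphi_v\bigl(d_T(v)-\theta_v\bigr)+\lambda_v\bigl(x(\delta(v))-d_T(v)\bigr).$$

Summing over $v$ and applying (2) shows that $T$ is optimal. □

### 5.3. Two-Valued Degrees

Rounding places each degree within a range of three values. The next result gives a condition under which two prescribed values suffice.

**THEOREM 5.3.** *Let $F$ be a face of the spanning tree polytope, let $U\subseteq V$, and let $f\in\mathbb Z^U$. Suppose that every vector in $f+\{0,1\}^U$ is the degree vector on $U$ of some point of $F$. Then some tree of $F$ has $d_T(v)\in\{f_v,f_v+1\}$ for all $v\in U$.*

PROOF. Lemma 2.3 applies to all faces of $F$, so we may apply Lemma 4.2 to the trees of $F$, with $c=0$. Let $p_v=0$ for $v\notin U$. For $v\in U$, let $p_v(k)=-1$ if $k\le f_v+1$, and $p_v(k)=1$ otherwise.

By (4), $\lambda_v>0$ implies $d_T(v)\ge f_v$, and $\lambda_v<0$ implies $d_T(v)\le f_v+1$. Choose $x\in F$ whose degree at $v\in U$ is $f_v$ if $\lambda_v>0$, and $f_v+1$ otherwise. Every term on the left of (2) is nonnegative and the right side is zero, so every term vanishes.

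If $d_T(v)\ge f_v+2$ then $\lambda_v=1$, and if $d_T(v)\le f_v-1$ then $\lambda_v=-1$. Either case would give a positive term. □

## 6. TIGHT EXAMPLES

In this section, a vertex for which no bound is given is unconstrained.

### 6.1. Two Exempt Vertices

**PROPOSITION 6.1.** *Theorem 1.2 is false if two prescribed bounds must be left unchanged.*

PROOF. Take five vertices $u,v,u',v',z$, with $B_u=B_v=2$. The edges $uu'$, $vv'$ and $uv$ cost $-1$, the edge $u'v'$ costs $0$, and the edges $zu$ and $zv$ cost $1$.

A tree of cost less than $-1$ contains all three negative edges and an edge at $z$, so it violates a bound. On the other hand, the average of the trees $\{uu',vv',uv,zu\}$ and $\{uu',vv',u'v',zv\}$ is feasible and costs $-3/2$. Hence the program is not integral unless $B_u$ or $B_v$ is raised. □

### 6.2. Partition Matroids

**Proof of the negative part of Theorem 1.4.** Take a complete graph on $a,b,c,d$, with bound $1$ at each of these vertices. Add two parallel edges $e_1,e_2$ between two further vertices. A base contains one edge from each of the pairs

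$$\{ac,bd\},\qquad\{ad,bc\},\qquad\{ab,e_1\},\qquad\{cd,e_2\}.$$

The edges $ab$ and $cd$ cost $-1$, and all other edges cost $0$. Setting $x=1/2$ on the first two pairs and $x=1$ on $e_1,e_2$ gives a feasible solution.

Suppose that a base $T$ is optimal for bounds $B'\in\{1,2\}^{\{a,b,c,d\}}$. Its edges from the first two pairs share a vertex, and by symmetry we may assume that they are $ac$ and $ad$. Then $B'_a=2$ and $ab\notin T$. Keep the choice of $T$ in the last pair, and set

$$x_{ac}=x_{ad}=\tfrac34,\qquad x_{bc}=x_{bd}=\tfrac14,\qquad x_{ab}=x_{e_1}=\tfrac12 .$$

The degree of $b$ becomes $1$, and the degrees of $a,c,d$ do not change. This solution is feasible for $B'$ and is cheaper than $T$, a contradiction. □

### 6.3. Rounding Does Not Suffice

The first example shows that an algorithm that deletes the zero edges of an optimal solution of $\mathrm{LP}(B)$ cannot prove Theorem 1.2.

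**PROPOSITION 6.2.** *There is an instance with $\mathrm{LP}(B)$ feasible in which no tree contained in the support of an optimal solution of $\mathrm{LP}(B)$ is optimal for $\mathrm{LP}(B')$, for any $B'\ge B$.*

PROOF. Let $H$ consist of two triangles $a_1a_2a_3$ and $b_1b_2b_3$, two paths $a_1m_1b_1$ and $a_2m_2b_2$, and two pendant edges $sa_3$ and $tb_3$. Let $U=V(H)\setminus\{s\}$. Put $B_t=1$, and $B_v=2$ for the other eight vertices of $U$. These bounds sum to $17$, and so do the degrees on $U$ of any spanning tree of $H$.

No spanning tree of $H$ meets all the bounds with equality, since it would contain a perfect matching of each triangle. So in every spanning tree of $H$, some $v\in U$ has degree less than $B_v$.

The point $x^*$ with value $1/2$ on the triangles and $1$ elsewhere does meet all the bounds with equality. It is the average of two trees, whose triangle edges are $\{a_1a_3,b_1b_2,b_1b_3\}$ and $\{a_1a_2,a_2a_3,b_2b_3\}$.

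Form $G$ by adding, for each $v\in U$, a new vertex $z_v$ joined to $v$ at cost $0$ and to $s$ at cost $1$. The edges of $H$ cost $-2$. For a feasible solution $x$, let $\varepsilon=9-x(E(H))\ge0$ and $q=\sum_{v\in U}x_{vz_v}$. Summing the degree constraints gives $q\le2\varepsilon$. Hence

$$c(x)=-9+3\varepsilon-q\ \ge\ -9+\varepsilon .$$

The point $x^*$ together with all the edges $sz_v$ costs $-9$. Thus every optimal solution has $\varepsilon=q=0$.

A tree in the support of such a solution consists of a spanning tree of $H$ and all the edges $sz_v$. Choose $v\in U$ of degree less than $B_v$, and replace $sz_v$ by $vz_v$. This lowers the cost, and it respects any bounds $B'\ge B$ that the tree satisfied. □

One might instead try to solve $\mathrm{LP}(B+\tfrac12)$ and round each tight degree up or down within the optimal face. The second example shows that such a rounding need not exist. It also shows that the hypothesis of Theorem 5.3 cannot be weakened to concern only the center of the cube.

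**PROPOSITION 6.3.** *There are a graph, a face $F$ of its spanning tree polytope, a point $x\in F$, and a set $U$ of vertices at which $x$ has degree in $\mathbb Z+\tfrac12$, such that no tree of $F$ has $|d_T(v)-x(\delta(v))|=\tfrac12$ for all $v\in U$.*

PROOF. Take a path through vertices $a_i^j$, where $0\le i\le3$ and $1\le j\le28$. Take a second path through vertices $b_0^j$, and isolated edges $y_i^jb_i^j$ for $1\le i\le3$. Call all these edges *fixed*.

Let $q_i=2^i/28$. Add the following classes of edges in order, with the stated values of $x$.

1. The class $\{a_0^jb_0^j:1\le j\le28\}$, with value $q_0$ on each edge.
2. For each $j$ and for $i=1,2,3$, the class $\{a_{i-1}^jy_i^j,\ b_{i-1}^jy_i^j,\ a_i^jb_i^j\}$, with values $\frac12-q_{i-1}$, $\frac12-q_{i-1}$ and $q_i$.
3. For each $j$, two classes, each joining a new vertex to $y_1^j,y_2^j,y_3^j$, with value $\frac14+\frac{q_i}2$ on the edge to $y_i^j$.

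Each class joins the part built so far to one further component. Give the fixed edges cost $0$, and the edges of the $k$th class cost $k$. The minimum spanning trees then consist of the fixed edges and one edge from each class. They span a face $F$. The values in each class sum to one, so setting $x=1$ on the fixed edges gives a point of $F$.

Let $U$ consist of all the vertices $y_i^j$, and the vertices $a_i^j,b_i^j$ with $i\le2$. Ignoring fixed edges, $x$ has degree $3/2$ at the former and $1/2$ at the latter. A tree as in the statement would therefore have at least one class edge at each $y_i^j$, and at most one at each other vertex of $U$.

Such a tree contains $a_0^jb_0^j$ for some $j$. This forces it to choose $a_1^jb_1^j$, then $a_2^jb_2^j$, and then $a_3^jb_3^j$. Each of $y_1^j,y_2^j,y_3^j$ now needs an edge from one of the two classes in item 3, which is impossible. □

## 7. CONCLUDING REMARKS AND OPEN QUESTIONS

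One extra unit of degree, placed at the right vertices, closes the integrality gap of every MBDST instance whose relaxation is feasible. The main open question is whether these vertices can be found in polynomial time. A solution always exists and can be verified efficiently from its prices, and Proposition 3.1 gives an algorithm when two units are allowed. By Theorem 1.4, an algorithm for one unit must use more than the matroid structure of spanning trees.

We also do not know how many bounds have to be raised in the worst case. Gluing copies of the example of Proposition 6.1 at the vertex $z$ shows that half of the constrained vertices may be needed, while Theorem 1.2 spares only one of them.
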